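# A LOWER BOUND FOR STRONGLY POLYNOMIAL PARALLEL CIRCULATION ALGORITHMS WITH ROUNDING

Claude

*Autonomous unpublished manuscript*

We consider parallel algorithms in which the four arithmetic operations, comparison and rounding have unit cost. Suppose such an algorithm solves the minimum cost circulation problem, or the maximum flow problem, on $m$ edges with $m^{O(1)}$ processors, in a number of steps independent of the size of the numbers. Then it needs $\Omega(m^{1/8})$ steps. This holds for integer data and for randomized algorithms, even if all subproblems with bounded integer data are solved free of charge.

## 1. Introduction

Tardos [15] showed that a minimum cost circulation in a digraph $D=(V,E)$ can be found in strongly polynomial time. Her algorithm has at most $|E|$ phases. A phase projects the cost function, rounds it to small integers and solves the rounded problem. Projecting and rounding are easy to do in parallel. Could a better way of rounding reduce the parallel time to a power of $\log|E|$, at least if the rounded problems are not charged for?

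Mulmuley [11] proved polynomial lower bounds on the parallel time of flow problems, but he had to exclude rounding. His hard instances have numbers of polynomial length. With rounding all their bits can be read quickly, so a polynomial lower bound for them would separate P from NC.

A strongly polynomial algorithm, however, must also cope with much longer numbers. We use this to answer the question in the negative, without any unproved hypothesis.

Our model is the following. A *$(t,p,K)$-algorithm* keeps a list of rational numbers, initially the input, and works in $t$ steps.

— In a step it appends at most $p$ numbers of the form $\xi+\xi'$, $\xi-\xi'$, $\xi\xi'$, $\xi/\xi'$, $\operatorname{sign}\xi$ or $\lfloor\xi\rfloor$. The operands are numbers listed before the step, or integers of absolute value at most $K$. We put $\xi/0=0$.

— The result of a sign or floor operation is entered in the *record* if its absolute value is at most $K$. Otherwise the entry is "large".

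— The instructions of each step, and finally the positions of the output numbers in the list, are arbitrary functions of the record so far.

The numbers in the list may have any size. Integer division takes two steps. Any computation on rounded numbers bounded by $K$ is free, so the rounded problems of [15] cost nothing when the capacities are fixed. A *randomized* algorithm is a probability distribution on such algorithms. It is said to succeed on an input if it is correct with probability at least $9/10$.

**Theorem 1.1.** *There is a constant $c$ such that for every $t\ge1$ there are*

(i) *a digraph with at most $ct^8$ edges and fixed integer capacities $f\le0\le g$, in which a minimum cost circulation is to be found for given integer costs, and*

(ii) *a digraph with at most $ct^8$ edges, in which the maximum flow value is to be found for given integer capacities,*

*with the following property. For either problem and every $K\ge2$, every deterministic $(t,2^{t^2},K)$-algorithm fails on some input whose numbers have at most $2^{ct^3}\log K$ bits. Every randomized $(t,2^{t^2},K)$-algorithm fails on some input whose numbers have at most $K^{2^{ct^3}}$ bits.*

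Thus $\Omega(|E|^{1/8})$ steps are needed even with $2^{\varepsilon|E|^{1/4}}$ processors, for a small constant $\varepsilon>0$, and however large a function of the network $K$ is. The long numbers are essential, and the theorem says nothing about P versus NC.

## 2. Preliminaries

Let $f,g,d\in\mathbf R^E$ denote the lower capacities, upper capacities and costs. For a potential $\pi\in\mathbf R^V$, the *reduced cost* of $e=uv$ is $d(e)+\pi(u)-\pi(v)$. We use the optimality criteria [3] in the following form. Suppose that a feasible circulation $x$ equals $f$ on the edges of positive reduced cost and $g$ on those of negative reduced cost. Then $x$ has minimum cost, and every minimum cost circulation agrees with $x$ on all these edges.

Polynomials will have integer coefficients and variables $Y=(Y_1,\dots,Y_k)$ and $Z$. The *$Y$-degree* is the total degree in $Y$. The *norm* $\|P\|$ is the sum of the absolute values of the coefficients, so $\|PP'\|\le\|P\|\,\|P'\|$. For $P\ne0$, let $\operatorname{lc}P$ be the coefficient of the highest power of $Z$. It is a nonzero polynomial in $Y$. Logarithms are binary.

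Fix $k\ge3$ and put
$$\nu=4k^2,\qquad N=2^\nu,\qquad \Delta=4^{k^2}.$$
Let $Q_0\ge2\Delta k^2N^2$ be an integer, and let $Q_j=Q_{j-1}^{6\Delta}$.

We construct a random point $y\in\mathbf Q^k$ in $k$ *stages*, starting from $y^{(0)}=0$. In stage $j$ choose, independently and uniformly,
$$\alpha_{jl}\in\{0,\dots,N-1\}\quad(j<l\le k),\qquad \rho_{ji}\in\{1,\dots,N\}\quad(1\le i\le j),$$
and put
$$a_j=(0,\dots,0,1,\alpha_{j,j+1},\dots,\alpha_{jk}),\qquad y^{(j)}=y^{(j-1)}+\frac1{Q_j}\sum_{i\le j}\rho_{ji}a_i .$$
Finally let $y=y^{(k)}$. The vector $Q_jy^{(j)}$ is integral, and in each coordinate
$$0\le y^{(i)}-y^{(j)}\le k^2N^2/Q_{j+1}\qquad(j<i).\tag{1}$$
In particular, all the points lie in $[0,1]^k$. The coordinates of $y$ are positive.

The first two lemmas say that one stage is likely to settle the sign of a given polynomial, and that later stages do not disturb it.

**Lemma 2.1.** *Fix the stages before stage $j$. If $\varphi$ is a nonzero polynomial in $Y$ of degree at most $\Delta$, then $\varphi(y^{(j)})=0$ with probability at most $2\Delta/N$.*

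**Proof.** The vectors $a_1,\dots,a_{j-1}$ and the unit vectors $e_j,\dots,e_k$ form a basis. If the parameters of stage $j$ range over the reals, then $y^{(j)}-y^{(j-1)}$ takes every value whose $e_j$-coordinate in this basis is nonzero. Hence $\varphi(y^{(j)})$ is a nonzero polynomial in these parameters, of degree at most $2\Delta$. By the Schwartz–Zippel lemma [14], a nonzero polynomial of degree $\delta$ vanishes with probability at most $\delta/N$ when its arguments are independent and uniform on sets of size $N$. ∎

**Lemma 2.2.** *Let $0\le j<k$. Let $P$ have $Y$-degree at most $\Delta$ and norm at most $Q_j^{4\Delta}$, and suppose that $\varphi=\operatorname{lc}P$ does not vanish at $y^{(j)}$. Then, whatever the later stages are, the numbers $\varphi(y^{(i)})$ for $i\ge j$ and $P(y,z)$ for $z\ge Q_k$ have the sign of $\varphi(y^{(j)})$.*

**Proof.** Since $Q_jy^{(j)}$ is integral, $|\varphi(y^{(j)})|\ge Q_j^{-\Delta}$. On the unit cube $\varphi$ has Lipschitz constant at most $\Delta\|P\|$ for the maximum norm. So (1) gives
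$$|\varphi(y^{(i)})-\varphi(y^{(j)})|\le\Delta k^2N^2Q_j^{-2\Delta}\le\tfrac12Q_j^{-\Delta}.$$
If $P$ has degree $n$ in $Z$, then also
$$|z^{-n}P(y,z)-\varphi(y)|\le\|P\|/z\le Q_j^{-2\Delta}<\tfrac12Q_j^{-\Delta}.$$
The lemma follows. ∎

Let $\chi(y)=1$ if $\alpha_{k-1,k}$ is odd, and $\chi(y)=-1$ otherwise. This value can be recovered from $y$ as follows.

**The division procedure.** *Start with $r=y$. For $i=1,\dots,k-1$, for $l=i+1,\dots,k$, and for $\mu=\nu-1,\dots,0$ (nested in this order), test the number $r_l-2^\mu r_i$. If it is positive, make it the new $r_l$.*

**Lemma 2.3.** *No tested number is zero, and the last one has sign $\chi(y)$.*

**Proof.** Write $y=\sum_i\tau_ia_i$, where $\tau_i=\sum_{j\ge i}\rho_{ji}/Q_j\ge1/Q_i$, and put $r^{(i)}=\sum_{n\ge i}\tau_na_n$. Then $r^{(i)}_i=\tau_i$, and for $l>i$
$$r^{(i)}_l=\alpha_{il}\tau_i+r_l^{(i+1)},\qquad 0<r_l^{(i+1)}\le y_l-y_l^{(i)}<\tau_i ,$$
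by (1). By induction on $i$, the innermost loop divides $r_l^{(i)}$ by $\tau_i$. It finds the binary digits of $\alpha_{il}$ and leaves the nonzero remainder $r_l^{(i+1)}$. ∎

## 3. The networks

The plan is to write the division procedure as a circuit of threshold gates and to let an optimal solution evaluate this circuit. Successive gates get decreasing powers of a large integer $z$, so that a gate cannot disturb its predecessors. Simulating a circuit by geometrically decreasing data goes back to Goldschlager, Shaw and Staples [5]. Here the input enters through the weights of the gates, and all data are polynomials of low degree in $y$ and $z$.

A *circuit* has gates $1,\dots,\gamma$. Gate $w$ has a bias $\theta_w$ and wires from earlier gates $u_1,\dots,u_q$ with positive weights $\omega_1,\dots,\omega_q$. Its *excess* and its *value* are
$$h(w)=\theta_w+\sum_i\omega_i\sigma(u_i),\qquad \sigma(w)=\operatorname{sign}h(w).$$
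Gates come in consecutive pairs of *twins* $w,\bar w$, and read only earlier pairs. The twin $\bar w$ has bias $-\theta_w$ and reads $\bar u_1,\dots,\bar u_q$ with the same weights. Thus $\sigma(\bar w)=-\sigma(w)$.

**Lemma 3.1.** *There is a circuit, depending only on $k$, with $S=O(k^8)$ gates and wires in total and with the following properties. Its biases and weights are integer polynomials of degree at most one in $y$. At each gate their norms sum to at most an integer $M=2^{O(k^3)}$. For every outcome $y$ of the construction, all gates satisfy $|h(w)|\ge1/Q_k$, and a designated gate $w^*$ has value $\chi(y)$.*

**Proof.** Boolean operations on the values $\pm1$ are available. Conjunction and disjunction are $\operatorname{sign}(\sigma+\sigma'\mp1)$, constants are gates without wires, and twins provide negation.

Throughout the division procedure each $r_l$ is an integer linear form in $y$. While $r_i$ is the divisor, the coefficients of all forms, including the tested ones, have absolute value at most $N^i$, by induction on $i$. We store the coefficients in two's complement with $k\nu+1$ bits each.

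For one test, $O(k^2\nu)$ Boolean gates compute the coefficient vector $\lambda$ of the tested form. If $\sigma_{l\mu}=\pm1$ represents bit $\mu$ of $\lambda_l$, then
$$2\lambda\cdot y=\sum_l\Big(\sum_{\mu<k\nu}2^\mu y_l(1+\sigma_{l\mu})-2^{k\nu}y_l(1+\sigma_{l,k\nu})\Big).$$
This is the excess of one gate with weights $2^\mu y_l$, which reads the sign bits through their twins. According to its value, $O(k^2\nu)$ further Boolean gates select the old or the new vector.

There are fewer than $k^2\nu$ tests, so the size is $O(k^4\nu^2)=O(k^8)$. Every excess is a multiple of $1/Q_k$. It is nonzero, trivially for Boolean gates and by Lemma 2.3 for the tests. Let $w^*$ be the gate of the last test. ∎

We add a final pair of gates copying $w^*$ and its twin, so that some wire leaves $w^*$. For the rest of this section let $z$ be a multiple of $Q_k$ with
$$z>3MSQ_k,\tag{2}$$
and put $z_w=z^{\gamma+1-w}$ and $F_w=(3S)^{\gamma-w}$.

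**The circulation problem.** There is a root $s$. For each gate $w$, with wires as above, take new nodes $n_1,\dots,n_q,o_w$, and write $n_0=s$. The edges of this gate are the following.

1. For $1\le i\le q$, two parallel edges from $n_{i-1}$ to $n_i$. One has capacity interval $[0,2F_w]$ and cost $\omega_iz_w$. The other has interval $[-2F_w,0]$ and cost $-\omega_iz_w$.
2. An edge from $n_q$ to $o_w$, with interval $[-F_w,F_w]$ and cost $\theta_wz_w$.
3. For $1\le i\le q$, two *control edges*, from $n_i$ to $o_{u_i}$ and from $n_{i-1}$ to $o_{\bar u_i}$. They have interval $[-F_w,F_w]$ and cost $0$.

There are $O(S)$ edges. The costs are integers, and the capacities depend only on $k$. Let $e^*$ be a control edge entering $o_{w^*}$.

**Theorem 3.2.** *Every minimum cost circulation $x$ satisfies $\operatorname{sign}x(e^*)=\chi(y)$.*

**Proof.** We exhibit a circulation and a potential satisfying the optimality criteria.

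On a control edge of gate $w$ that enters $o_u$, put the flow $F_w\sigma(u)$. Let $\Lambda_w$ be the total flow on the control edges entering $o_w$. There are at most $2S$ of these, all belonging to later gates, so $|\Lambda_w|<F_w$. Put $-\Lambda_w$ on the edge from $n_q$ to $o_w$. From $n_{i-1}$ to $n_i$ send $F_w\sigma(u_i)-\Lambda_w$. This amount has sign $\sigma(u_i)$, so it fits on the parallel edge of cost $\sigma(u_i)\omega_iz_w$. The other parallel edge gets zero.

Flow is conserved at $o_w$. For $1\le i<q$, the outflow of $n_i$ is
$$F_w\sigma(u_i)+F_w\sigma(\bar u_{i+1})+\big(F_w\sigma(u_{i+1})-\Lambda_w\big)=F_w\sigma(u_i)-\Lambda_w,$$
which equals its inflow. If $q\ge1$, both the inflow and the outflow of $n_q$ are $F_w\sigma(u_q)-\Lambda_w$. Conservation at the one remaining node $s$ follows.

Define
$$\pi(s)=0,\qquad \pi(n_i)=z_w\sum_{l\le i}\omega_l\sigma(u_l),\qquad \pi(o_w)=z_wh(w).$$
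The parallel edges that carry flow, and the edges of the second kind, have reduced cost zero. An unused parallel edge has reduced cost $-2\sigma(u_i)\omega_iz_w$. Its flow $0$ is its upper capacity if $\sigma(u_i)=1$ and its lower capacity otherwise, as required.

Consider a control edge of gate $w$ entering $o_u$. The potential of its tail is at most $Mz_w$ in absolute value. On the other hand, $|\pi(o_u)|\ge zz_w/Q_k>Mz_w$. So its reduced cost is nonzero and has sign $-\sigma(u)$, and the flow $F_w\sigma(u)$ is at the required bound.

The criteria now show that all minimum cost circulations have these values on the control edges. ∎

**The maximum flow problem.** The nodes are the gates, a source and a sink. For each gate $w$ take

— an edge from the source to $w$ of capacity $(M+\theta_w)z_w$,

— an edge from $w$ to the sink of capacity $(M+\sum_i\omega_i)z_w$, and

— an edge from each $u_i$ to $w$ of capacity $2\omega_iz_w$.

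These capacities are nonnegative integers.

**Theorem 3.3.** *Adding one to the capacity of the edge from $w^*$ to the sink increases the maximum flow value if and only if $\chi(y)=1$.*

**Proof.** Describe a cut by the set $X$ of gates on its source side. Its capacity is a sum of one term for each gate $w$, namely
$$\Big(M+\sum_i\omega_i\Big)z_w\quad\text{if }w\in X,\qquad \Big(M+\theta_w+2\sum_{i:\,u_i\in X}\omega_i\Big)z_w\quad\text{if }w\notin X.$$
Each term lies between $0$ and $3Mz_w$.

Let $X^*=\{w:\sigma(w)=1\}$. For $X\ne X^*$, let $w$ be the first gate at which the two sets differ. The terms before $w$ agree. The term of $w$ is larger for $X$ by $|h(w)|z_w\ge z_w/Q_k$. The later terms of $X^*$ total at most $3MSz_w/z$, which is smaller than this by (2).

So $X^*$ is the unique minimum cut, and every other cut exceeds it by at least one. The changed edge belongs to this cut exactly when $w^*\in X^*$. ∎

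## 4. Complexity

We begin with the bounds already known. Orlin's algorithm [12] has a strongly polynomial parallel implementation whose time is $|E|$ times a power of $\log|V|$. For maximum flows, Karczmarz and Pilarski [7] reach such a time with much less work, using randomization.

Mulmuley [11] proved lower bounds of order $\sqrt{|V|}$ for both problems on machines without bit operations. Pellissier and Seiller [13] extended the maximum flow result to machines with division and roots over the reals. They also showed that these machines cannot simulate integer division quickly. Léchine [8] gave a simpler proof for maximum flows. None of these results permits unrestricted rounding.

For sequential computation with rounding there are lower bounds by Just, Meyer auf der Heide and Wigderson [6], Mansour, Schieber and Tiwari [9, 10], van den Dries and Moschovakis [2], and Ben-Amram and Galil [1]. From [2, 9, 10] we borrow the idea that, on polynomials in a highly divisible integer, rounding becomes division of polynomials. Here the coefficients of these polynomials depend on $y$, and the point is to show that a whole parallel step uses up only one stage of $y$. The form of $y$, a sum of bounded integer vectors at widely separated scales, is suggested by the decomposition of Frank and Tardos [4].

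Call a pair $(y,z)$ *legal* if $y$ is an outcome of the construction and $z$ is a positive multiple of $Q_k^2$.

**Theorem 4.1.** *Let $I$ be a vector of polynomials of $Y$-degree at most $1$, $Z$-degree at most $2^k$ and norm at most $Q_0$. Let $2\le K\le Q_0$. Suppose a $(k-2,2^{k^2},K)$-algorithm is run on $I(y,z)$ and guesses $\chi(y)$ from its record.*

(a) *If it is deterministic, the guess is wrong for some legal pair with $\log z\le2^{O(k^3)}\log Q_0$.*

(b) *If it is randomized, the guess is right with probability at most $3/5$ for some legal pair with $z=(Q_k^{2\Delta})!$.*

**Proof.** Fix a deterministic algorithm. We define a *symbolic run*, which makes no use of $z$. It represents each listed number by a pair $(A,B)$ of polynomials, and it produces a record. The inputs and constants have denominator $B=1$.

In step $j$ the symbolic run names at most two nonzero polynomials in $Y$ for each operation. These *guards* depend only on the stages before $j$. If a guard vanishes at $y^{(j)}$, the run *breaks down*. The run also names one positive integer, a *modulus*, for each floor operation. The moduli may depend on all of $y$, but they have no influence on the run.

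As long as there is no breakdown, the following will hold after step $j$.

(A) The pairs and the record depend only on stages $1,\dots,j$.

(B) All $A$ and $B$ have $Z$-degree at most $2^{k+j}$, $Y$-degree at most $4^{kj}$ and norm at most $Q_j$. Moreover, $\operatorname{lc}B$ does not vanish at $y^{(j)}$.

(C) For every choice of the later stages, and every positive $z$ divisible by $Q_k^2$ and by each modulus, the actual run has the same record, and its numbers are $A(y,z)/B(y,z)$.

These statements are true for $j=0$. Consider step $j\le k-2$, and write $Q=Q_{j-1}$. By (A) and (C), its instructions are determined by the stages before $j$. By Lemma 2.2, the old denominators keep nonzero leading coefficients at $y^{(j)}$, and their signs at $(y,z)$ are already determined. Let the operands $\xi,\xi'$ have pairs $(A,B)$ and $(A',B')$.

*Arithmetic operations.* For sums, differences and products use $(AB'\pm A'B,BB')$ and $(AA',BB')$. For a quotient use $(0,1)$ if $A'=0$. Otherwise use $(AB',BA')$ and name the guard $\operatorname{lc}A'$. Then $\xi'\ne0$ by Lemma 2.2. In all cases the degree bounds at most double, and the norms are at most $2Q^2$.

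*Sign.* If $A=0$, the result is zero. Otherwise name the guard $\operatorname{lc}A$. By Lemma 2.2 the result is the sign of $\operatorname{lc}A/\operatorname{lc}B$ at $y^{(j)}$.

*Floor.* Let $b=\operatorname{lc}B$. We divide $A$ by $B$ with respect to $Z$. Start with $(C,R)=(0,A)$. While $R\neq0$ and $n=\deg_ZR-\deg_ZB\ge0$, replace $(C,R)$ by
$$\big(bC+(\operatorname{lc}R)Z^n,\ \ bR-(\operatorname{lc}R)Z^nB\big).$$
After some number $\ell\le2^{k+j-1}+1\le4^k-2$ of replacements we have
$$b^\ell A=CB+R,\qquad\text{where }R=0\text{ or }\deg_ZR<\deg_ZB.$$
The polynomials $C$, $R$ and $b^\ell$ have $Z$-degree at most $2^{k+j-1}$, $Y$-degree at most $(\ell+1)4^{k(j-1)}$, and norm at most $(2Q)^{\ell+1}\le Q^\Delta$.

Let $C_0$ be the coefficient of $Z^0$ in $C$. At $(y,z)$ we have
$$\xi=\frac{C-C_0}{b^\ell}+\eta,\qquad \eta=\frac{C_0B+R}{b^\ell B}.\tag{3}$$
Name the modulus $Q_k^\Delta|b(y)|^\ell$. It is a positive integer, at most $Q_k^{2\Delta}$. Since $Q_k^\Delta(C-C_0)(y,z)$ is an integer multiple of $z$, the first term of (3) is an integer whenever the modulus divides $z$.

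It remains to round $\eta$. Let $\kappa$ be the floor of $C_0/b^\ell$ at the *earlier* point $y^{(j-1)}$. There $|b^\ell|\ge Q^{-\Delta}$, so $|\kappa|\le Q^{2\Delta}$. For $\iota\in\{-1,0,1\}$ put
$$W_\iota=\big(C_0-(\kappa+\iota)b^\ell\big)B+R,\qquad\text{so that}\qquad \eta-\kappa-\iota=\frac{W_\iota}{b^\ell B}.$$
These polynomials have $Y$-degree at most $(\ell+2)4^{k(j-1)}\le4^{kj}$ and norm at most $4Q^{3\Delta+1}\le Q^{4\Delta}$.

For $\iota=\pm1$ we have
$$\frac{\operatorname{lc}W_\iota}{b^{\ell+1}}=\frac{C_0}{b^\ell}-\kappa-\iota .$$
At $y^{(j-1)}$ this is positive for $\iota=-1$ and negative for $\iota=1$. Lemma 2.2, applied at stage $j-1$, gives $\kappa-1<\eta<\kappa+1$.

If $W_0=0$, then $\eta=\kappa$. Otherwise name the guard $\operatorname{lc}W_0$. Then the sign of $\eta-\kappa$ is determined at stage $j$, again by Lemma 2.2. In either case $\kappa'=\lfloor\eta\rfloor\in\{\kappa-1,\kappa\}$ depends only on stages $1,\dots,j$. We represent $\lfloor\xi\rfloor$ by
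$$\big(C-C_0+\kappa'b^\ell,\ b^\ell\big).$$
This pair satisfies (B), since its norms are at most $Q^{4\Delta}\le Q_j$.

We still need the entry in the record. If $C=C_0$, the result is $\kappa'$ and the entry is known. Otherwise name the guard $\operatorname{lc}C$. Both polynomials $C-C_0+(\kappa'\pm K)b^\ell$ have leading coefficient $\operatorname{lc}C$ and norm at most $Q^{4\Delta}$. By Lemma 2.2, the numbers $\lfloor\xi\rfloor+K$ and $\lfloor\xi\rfloor-K$ have the same nonzero sign. So the entry is "large". This establishes (A), (B) and (C).

All guards have degree at most $\Delta$. By Lemma 2.1, the probability of a breakdown is at most
$$k\cdot2\cdot2^{k^2}\cdot\frac{2\Delta}N=\frac{4k}{2^{k^2}}<\frac1{10}.$$
Whether the run breaks down, and its guess if it does not, depend only on the first $k-2$ stages. But $\chi(y)$ is a uniform random sign chosen in stage $k-1$.

For (a), fix the first $k-2$ stages so that there is no breakdown. Complete them so that $\chi(y)$ differs from the guess. Let $z$ be $Q_k^2$ times the product of the moduli. By (C) the actual guess is wrong, and
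$$\log z\le\big(2+2\Delta k2^{k^2}\big)(6\Delta)^k\log Q_0=2^{O(k^3)}\log Q_0 .$$

For (b), the number $z=(Q_k^{2\Delta})!$ is divisible by $Q_k^2$ and by every possible modulus. With this $z$ and random $y$, every deterministic algorithm guesses right with probability at most $1/2+1/10$. Averaging over the deterministic algorithms gives the claim. ∎

**Proof of Theorem 1.1.** Take the networks of Section 3 with $k=\max(t+4,k_0)$, where the absolute constant $k_0$ ensures $S\le2^k$. They have $O(t^8)$ edges and do not depend on $K$. Put
$$Q_0=\max\big(K,\ 2\Delta k^2N^2,\ 4MS\big)\le K^{O(k^3)}.$$
Every legal pair satisfies (2). The costs in the first network satisfy the hypotheses on $I$ in Theorem 4.1. So do the capacities in the second, including the increased one.

Given an algorithm for (i), add a step computing $\operatorname{sign}x(e^*)$. Given an algorithm for (ii), run it in parallel on the two inputs of Theorem 3.3, subtract the results and take the sign.

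Either way we obtain a $(k-2,2^{k^2},K)$-algorithm. By Theorems 3.2 and 3.3, its record gives $\chi(y)$ whenever the original algorithm is correct. If a randomized algorithm succeeds on the inputs involved, this happens with probability at least $4/5$. Theorem 4.1 therefore yields an input on which the original algorithm fails. Its numbers have $O(\log M+S\log z)$ bits, which gives the stated lengths. ∎

**Remark 1.** For fixed capacities and sufficiently large $K$, a phase of [15] takes $O(\log|E|)$ steps of $O(|E|^2)$ operations. Indeed, the projection matrix depends only on the edges already fixed, and the rounded costs appear in the record. So $O(|E|\log|E|)$ steps suffice in our model.

Now consider any variant in which a phase prepares its rounded problem in $(\log|E|)^{O(1)}$ steps with polynomially many processors. By Theorem 1.1 it needs $|E|^{1/8-o(1)}$ phases. This holds for every bound on the rounded costs that depends only on the network.

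**Remark 2.** The numbers in Theorem 1.1(i) must have length exponential in $t$. For costs of $L$ bits, one can compute $2,4,\dots,2^L$ and read all bits into the record in $\log L+O(1)$ steps of $O(|E|L)$ operations. If $K$ exceeds the capacities in absolute value, an optimal circulation can then be written down at once.

## 5. Extensions to other problems

One application in [15] is the minimum cost $b$-matching problem. Rounding is natural there, since a triangle with constant $b$ has a perfect $b$-matching exactly when $b$ is even.

The lower bound holds for this problem already in bipartite graphs with fixed $b$. To see this, apply the usual transformation. Replace each edge $e=uv$ by a node with $b(e)=g(e)-f(e)$, joined to $u$ at cost $d(e)$ and to $v$ at cost $0$. For the original nodes put
$$b(v)=\sum\big(g(e):e\text{ enters }v\big)-\sum\big(f(e):e\text{ leaves }v\big).$$
Giving the two new edges the values $x(e)-f(e)$ and $g(e)-x(e)$ identifies the integral feasible circulations with the perfect $b$-matchings. It changes the cost by a constant.

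Next consider the preprocessing of Frank and Tardos [4], which reduces the number of phases to one. In strongly polynomial time it replaces $d\in\mathbf Q^n$ by an integer vector $d'$ of $O(n^3)$ bits per entry such that
$$\operatorname{sign}(d\cdot x)=\operatorname{sign}(d'\cdot x)\qquad\text{for all }x\in\{0,\pm1\}^n.\tag{4}$$
For this task we obtain the stronger bound $\Omega(n^{1/4})$.

**Theorem 5.1.** *Let $k\ge4$, $n=4k^4$ and $K\ge2$. No deterministic or randomized $(k-3,2^{k^2},K)$-algorithm finds, for every $d\in\mathbf Z^n$, an integer vector $d'$ satisfying (4) whose entries have absolute value at most $K$.*

**Proof.** Let $d$ consist of the $n$ numbers $2^\mu y_lz$ with $1\le l\le k$ and $0\le\mu<k\nu$. Take $Q_0=\max(K,N^k,2\Delta k^2N^2)$. Every number tested in the division procedure is a linear form in $y$ with integer coefficients of absolute value less than $N^k$. After multiplication by $z$ it is therefore a $\{0,\pm1\}$-combination of the entries of $d$. So $d'$ determines all the tests, and hence $\chi(y)$. One more step of floor operations enters $d'$ in the record. This contradicts Theorem 4.1. ∎

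Three questions remain open. The first is the true exponent for circulations in this model, which lies between $1/8$ and $1$. The second is whether a similar bound holds for unit capacities, since ours have $O(|E|\log|E|)$ bits. The third concerns further unit-cost operations on long operands, such as bitwise conjunction or greatest common divisor, which the proof does not cover.
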